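\documentclass[a4paper,11pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]

\newcommand{\E}{{\rm E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of the Consistency of Incomplete \mbox{U-statistics}
with Heavy-tailed Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D\"urre and Paindaveine bounded the $L_1$ error of an incomplete
\mbox{U-statistic} whose kernel has a finite moment of some order $p\geq 1$.
We obtain their theorem, with explicit constants, from one chain of
inequalities: the error is multiplied by a Lipschitz version of its sign,
from which the terms overlapping a given one are then deleted. No truncated
\mbox{U-statistic} is needed, and no variance is computed. We also show that
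the resulting rate cannot be improved for $p<2$.
\end{abstract}


\section{Introduction}
\label{secIntro}

Incomplete \mbox{U-statistics} were proposed in~\cite{Blom} as inexpensive
substitutes for the \mbox{U-statistics} of~\cite{Hoeffding}. To define them,
take i.i.d.\ random variables $X_1,X_2,\ldots$ in a measurable space
$\mathcal{X}$, a positive integer $\ell$, and a symmetric measurable kernel
$h:\mathcal{X}^\ell\to\mathbb{R}$ such that $h(X_1,\ldots,X_\ell)$ is
integrable. Put
\[
\theta:=\E[h(X_1,\ldots,X_\ell)]
\qquad\textrm{and}\qquad
Y:=h(X_1,\ldots,X_\ell)-\theta .
\]
For $n\geq\ell$ and $1\leq N\leq\binom{n}{\ell}$, draw $I_1,\ldots,I_N$
uniformly, without replacement and independently of the $X_i$'s, from the
$\ell$-element subsets of $\{1,\ldots,n\}$. Writing $X_I:=(X_i)_{i\in I}$, the
incomplete \mbox{U-statistic} is
\begin{equation}
\label{UnN}
U_{n,N}:=\frac1N\sum_{k=1}^N h(X_{I_k}).
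\end{equation}
The number $N$ may depend on $n$ in any way, and we write $m:=\min(n,N)$.

For square-integrable kernels, the limit laws of $U_{n,N}$ go back
to~\cite{Janson}. D\"urre and Paindaveine~\cite[Theorem~2.1]{DP} bounded
$\E[|U_{n,N}-\theta|]$ under a moment assumption of any order $p\geq1$. Their
proof truncates the kernel, builds two auxiliary statistics from it, and splits
the error into four terms. The main term requires a variance computation, which
combines a lemma on truncated moments, covariance bounds from~\cite{Janson} for
the selection indicators, and an asymptotic count of overlapping pairs of
sets. Later results include a moment inequality for Bernoulli sampling, derived
in~\cite{Giraudo} from martingale inequalities in Banach spaces, and
exponential bounds for bounded or sub-Gaussian kernels; see~\cite{Ke}
and~\cite{Maurer}. We know of no other proof of the full theorem of~\cite{DP}.

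This note gives a proof that bypasses the decomposition and the variance
computation. It works with $U_{n,N}$ itself, and uses two facts about the
draws: they are exchangeable, and few of them meet the first one. The device
of deleting the terms that depend on a given one is due to Stein~\cite{Stein};
see also Construction~2A in~\cite{CR}. Stein's method has been used for weak
laws of large numbers in~\cite{Reinert}, and for concentration and moment
inequalities in~\cite{Chatterjee} and~\cite{BRW}. The argument closest to ours
is that of~\cite{BRW}, where the same identity is applied to power functions.
We apply it to a bounded function, namely Huber's score
function~\cite{Huber}, so that a first moment suffices. As in~\cite{DP},
values above and below a level $c$ are treated differently, but here this only
amounts to choosing between two bounds on an increment of that function.

Section~\ref{secBound} contains the theorem and its complete proof. The other
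two sections are complements: Section~\ref{secRates} recovers the rates
of~\cite{DP} and addresses the conjecture made there about their optimality,
and Section~\ref{secSampling} covers the two further sampling schemes treated
in that paper.


\section{The bound on the $L_1$ error of $U_{n,N}$}
\label{secBound}

We begin with an observation on the set
\[
D:=\{k\in\{1,\ldots,N\}: I_k\cap I_1\neq\emptyset\}.
\]
Each index belongs to a fraction $\ell/n$ of the $\ell$-element sets, so the
fraction of these sets that meet $I_1$ is at most $\ell^2/n$. Removing $I_1$
itself cannot increase this fraction. Hence $P[k\in D]\leq\ell^2/n$ for
$k\geq2$, and
\begin{equation}
\label{overlap}
\frac{\E[|D|]}{N}\leq\frac1N+\frac{\ell^2}{n}.
\end{equation}

In the following statement, (\ref{asympt}) is Theorem~2.1 of~\cite{DP}, and
$x_+:=\max(x,0)$.

\begin{theorem}
\label{TheorMain}
Assume that $\E[|h(X_1,\ldots,X_\ell)|^p]<\infty$, where $p\geq1$. Put
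$r:=\min(p,2)$ and $C:=1+(1+\ell^2)\E[|Y|^r]$. Then, for all $n$, $N$ and
$c>0$,
\begin{equation}
\label{explicit}
\E[|U_{n,N}-\theta|]
\leq
C\,\frac{c^{(2-p)_+/2}}{\sqrt{m}}
+\frac{2\,\E[|Y|^p\,\ind[|Y|>c]]}{c^{p-1}} .
\end{equation}
In particular, whenever $c_n\to\infty$,
\begin{equation}
\label{asympt}
\E[|U_{n,N}-\theta|]
=
O\Bigg(\frac{c_n^{(2-p)_+/2}}{\sqrt{\min(n,N)}}\Bigg)
+o\bigg(\frac{1}{c_n^{p-1}}\bigg)
\qquad\textrm{as } n\to\infty.
\end{equation}
\end{theorem}

\begin{proof}[{\normalfont\scshape Proof of Theorem~\ref{TheorMain}}]
Let $Y_k:=h(X_{I_k})-\theta$,
\[
W:=U_{n,N}-\theta=\frac1N\sum_{k=1}^N Y_k
\qquad\textrm{and}\qquad
W':=\frac1N\sum_{k\notin D}Y_k .
\]
The $Y_k$'s are exchangeable. Given the draws, each has the law of $Y$, and
$Y_1$ is independent of $W'$, because they involve disjoint sets of
observations. For $\eps>0$, the function $\psi(x):=x/\max(|x|,\eps)$ is bounded
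by $1$ in absolute value, is $(1/\eps)$-Lipschitz, and satisfies
$|x|-\eps\leq x\psi(x)$. Therefore,
\begin{align}
\E[|W|]-\eps
&\leq \E[W\psi(W)]
=\E[Y_1\psi(W)]
=\E[Y_1\{\psi(W)-\psi(W')\}]
\nonumber\\[1mm]
&\leq 2\,\E[|Y|\,\ind[|Y|>c]]
+\frac{c^{2-r}}{\eps N}\,\E\bigg[\sum_{k\in D}|Y_1|^{r-1}|Y_k|\bigg]
\nonumber\\[1mm]
&\leq \frac{2\,\E[|Y|^p\,\ind[|Y|>c]]}{c^{p-1}}
+\frac{c^{2-r}}{\eps}\bigg(\frac1N+\frac{\ell^2}{n}\bigg)\E[|Y|^r].
\label{chain}
\end{align}
The first line uses exchangeability, then conditional independence and
$\E[Y]=0$. In the second line, $|\psi(W)-\psi(W')|$ is bounded by $2$ when
$|Y_1|>c$. Otherwise it is bounded by $|W-W'|/\eps$, and
$|Y_1|\leq c^{2-r}|Y_1|^{r-1}$ (with $0^0=1$). The last line uses H\"older's
inequality given the draws, followed by~(\ref{overlap}).

Since $2-r=(2-p)_+$, the choice $\eps=\sqrt{c^{2-r}/m}$
gives~(\ref{explicit}). Finally, $\E[|Y|^p\,\ind[|Y|>c_n]]\to0$ by dominated
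convergence, which gives~(\ref{asympt}).
\end{proof}

Taking $p=1$ and $c=\sqrt m$ in~(\ref{explicit}) shows that $U_{n,N}\to\theta$
in $L_1$ for every integrable kernel, provided only that $m\to\infty$.


\section{Consistency rates and their optimality}
\label{secRates}

The rates in Section~3 of~\cite{DP} can be read off
from~(\ref{explicit}). For $p\geq2$, letting $c\to\infty$ with $n$ and $N$
fixed yields $\E[|U_{n,N}-\theta|]\leq C/\sqrt m$. For $p\in[1,2)$ and
$m\to\infty$, taking $c=\delta m^{1/p}$ with a fixed $\delta>0$ yields
\[
\limsup_{n\to\infty}\, m^{(p-1)/p}\,\E[|U_{n,N}-\theta|]
\leq C\delta^{(2-p)/2}.
\]
As $\delta$ is arbitrary,
\begin{equation}
\label{rate}
\E[|U_{n,N}-\theta|]=o\big(m^{-(p-1)/p}\big).
\end{equation}
It was conjectured in~\cite{DP} that this rate is exact. Particular kernels,
such as bounded ones, do better, so we understand the conjecture as a
statement on the class of all kernels with a finite $p$th moment. In that
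sense it holds, for every $\ell$ and every growth rate of $N$.

\begin{theorem}
\label{TheorSharp}
Let $p\in[1,2)$, let $N=N_n\to\infty$, and let $(\delta_n)$ be a positive
sequence tending to zero. If the $X_i$'s are uniform on $[0,1]$, then there is
a symmetric kernel $h\in L_p([0,1]^\ell)$ for which
\[
\limsup_{n\to\infty}\,
\frac{\E[|U_{n,N}-\theta|]}{\delta_n\, m^{-(p-1)/p}}=\infty .
\]
\end{theorem}

\begin{proof}[{\normalfont\scshape Proof of Theorem~\ref{TheorSharp}}]
The map $T_n:h\mapsto U_{n,N}-\theta$ is a linear operator, of norm at most
$2$, from the Banach space of symmetric functions in $L_p([0,1]^\ell)$ to
$L_1$. Let $t:=1/(2\ell m)$ and consider the kernel
$\ind[\min(x_1,\ldots,x_\ell)\leq t]$, which has mean $\theta\geq t$ and norm
$\theta^{1/p}$. The selected sets cover at most $\min(n,\ell N)\leq\ell m$
indices, so $P[U_{n,N}=0]\geq1-\ell mt=1/2$ for this kernel. Thus
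\[
\|T_n\|\geq\frac{\theta/2}{\theta^{1/p}}\geq\frac12\,(2\ell m)^{-(p-1)/p}.
\]
The operators $\delta_n^{-1}m^{(p-1)/p}\,T_n$ are therefore unbounded in norm,
and the uniform boundedness principle provides a kernel at which their values
are unbounded in $L_1$.
\end{proof}


\section{Other sampling schemes}
\label{secSampling}

The results above carry over to the two other schemes considered
in~\cite{DP}.

Under \emph{sampling with replacement}, $N$ is any positive integer and the
sets $I_1,\ldots,I_N$ in~(\ref{UnN}) are independent and uniform. They are
exchangeable and satisfy~(\ref{overlap}), so both proofs apply unchanged.

Under \emph{Bernoulli sampling}, $N$ is any real number in
$(0,\binom n\ell]$, and each $\ell$-element set is selected independently with
probability $N/\binom n\ell$. The number $K$ of selected sets has mean $N$ and
variance at most $N$. Listing these sets in random order as $I_1,\ldots,I_K$,
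the statistic is $U_{n,N}=N^{-1}\sum_{k=1}^K h(X_{I_k})$, so that
\[
U_{n,N}-\theta=\frac1N\sum_{k=1}^K Y_k+\theta\,\frac{K-N}{N}.
\]
Given a positive value of $K$, the sets form a sample without replacement.
Apply~(\ref{chain}) with $K$ in place of $N$ and multiply by $K/N$ to get
\[
\E\bigg[\Big|\frac1N\sum_{k=1}^K Y_k\Big|\ \bigg|\ K\bigg]
\leq
\frac KN\bigg(\eps+\frac{2\,\E[|Y|^p\,\ind[|Y|>c]]}{c^{p-1}}\bigg)
+\frac{c^{2-r}}{\eps}\bigg(\frac1N+\frac{K\ell^2}{Nn}\bigg)\E[|Y|^r],
\]
an inequality that is trivial for $K=0$. Taking expectations replaces $K/N$ by
$1$, and the same choice of $\eps$ as before gives the right-hand side
of~(\ref{explicit}). The term $\theta(K-N)/N$ has $L_1$ norm at most
$|\theta|/\sqrt N$. Hence~(\ref{explicit}) holds for $c\geq1$ with
$C+|\theta|$ in place of $C$, which implies~(\ref{asympt}) and the rates of
Section~\ref{secRates}. Theorem~\ref{TheorSharp} remains valid too, since its
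proof only needs the \emph{expected} number of covered indices to be at most
$\ell m$.


\end{document}
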